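# From Hölder estimates to calmness of the optimal value at almost all parameters of a smooth semi-infinite program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite programs with a parameter $t\in\mathbb R^k$, $C^\infty$ data and a compact semialgebraic index set, restricted to a compact convex semialgebraic set. Neither a constraint qualification nor genericity of the data is assumed. Outside a set of parameters of Hausdorff dimension at most $k-1$, the optimal value function is calm from below wherever the nominal value is Hölder calm from below, of any order, under relaxation of the right-hand side. At these parameters we compute the exact calmness modulus by an envelope formula that does not require Lagrange multipliers to exist. For quasiconvex constraints, a Hölder error bound likewise yields calmness of the feasible set mapping. Both Hölder hypotheses hold automatically for constraints that are analytic in the decision and index variables. The bound $k-1$ is attained, and a modulus weaker than all Hölder moduli does not suffice. For arbitrary index sets and locally uniformly bounded Hessians, error bounds of order greater than $1/2$ give calmness of the feasible set mapping at almost all parameters, whereas order $1/2$ does not.

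**Keywords.** Calmness; Envelope formula; Hölder error bounds; Optimal value function; Semi-infinite programs.

**2020 Mathematics Subject Classification.** 49J53; 90C31, 90C34, 14P10.

## 1. Introduction

Let $I$ be a nonempty index set, and let $f:\mathbb R^n\times\mathbb R^k\to\mathbb R$ and $g:\mathbb R^n\times I\times\mathbb R^k\to\mathbb R$ be given. We study the parametric semi-infinite program

$$P(t):\quad f(x,t)\to\min_x\quad\text{s.t. } x\in M(t):=\{x\in\mathbb R^n\mid g(x,y,t)\le0\ \ \forall y\in I\}.\tag{1.1}$$

Its optimal value is $\varphi(t)$, its solution set is $\Psi(t)$, and we put $h(x,t):=\sup_{y\in I}g(x,y,t)$. Unless stated otherwise, we work in the *smooth setting*

$$I\subset\mathbb R^m\text{ is compact and semialgebraic},\qquad f\in C^\infty(\mathbb R^{n+k}),\qquad g\in C^\infty(\mathbb R^{n+m+k}).\tag{1.2}$$

This covers finitely many equations and inequalities, complementarity constraints and semidefinite constraints. Given a nonempty compact convex semialgebraic set $Q\subset\mathbb R^n$, such as a ball, let

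$$v(t,b):=\min\{f(x,t)\mid x\in Q,\ h(x,t)\le b\},\qquad\varphi_Q(t):=v(t,0),$$

where $\min\emptyset=+\infty$.

A function $\tau$ is *calm from below* at $\bar t$ if $\tau(\bar t)$ is finite and $\tau(t)\ge\tau(\bar t)-\ell\|t-\bar t\|$ near $\bar t$ for some $\ell>0$. The infimum of these $\ell$ is the *modulus*. Calmness from above means that $-\tau$ is calm from below.

Klatte [1] asked which conditions make the optimal value calm when the constraints are nonlinear and infinite in number. For quasiconvex data, a Lipschitz objective and a bounded solution set, he derived calmness of $\varphi$ from below from calmness of $M$. He left open the computation of moduli, which had been studied for linear programs in [2].

Calmness of $M$ is usually verified through a constraint qualification that gives Lipschitz behavior under right-hand-side perturbations. Many models lack this behavior at *every* parameter. The constraint $(x-t)^2\le0$ is the simplest instance, and lower-level problems in bilevel optimization provide many more. What often remains is a Hölder estimate, cf. [3, 4]. We consider the following two, in which $\varphi_Q(\bar t)$ is finite, $C>0$, $\alpha\in(0,1)$, and $b\ge0$ is small:

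$$v(\bar t,b)\ge\varphi_Q(\bar t)-Cb^\alpha,\tag{H$^-$}$$

$$v(\bar t,-b)\le\varphi_Q(\bar t)+Cb^\alpha.\tag{H$^+$}$$

They concern only the single program $P(\bar t)$. The constant, the order and the range of $b$ may depend on $\bar t$ in any way.

A direct estimate turns (H$^-$) into Hölder calmness of $\varphi_Q$ of the same order $\alpha$. Our main result is that, outside a set of Hausdorff dimension at most $k-1$, (H$^-$) implies calmness from below and (H$^+$) implies calmness from above. Under (H$^-$), the modulus from below is $\lim\|\nabla_tL\|$, where $L$ is the Lagrangian and the limit is taken along minimizers of penalized problems. This holds even when the multiplier estimates diverge.

Calmness at almost all parameters is known in three classical situations:

- for right-hand-side perturbations of inequalities, by monotonicity (Clarke [5]);
- for parametrizations rich enough that Sard's theorem supplies a constraint qualification;
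- for data that are definable jointly in all variables (Ioffe [6], Daniilidis and Pang [7]).

None of these covers (1.2), where $\varphi_Q$ can be discontinuous on a set of positive measure or can be a Weierstrass function. The usual envelope formulas require a qualification condition, see [8] and, for definable problems, [9]. For bilevel programs, Kwon et al. [10] prove convergence of penalty gradients under an error bound of Polyak–Łojasiewicz type and further regularity assumptions.

The idea of studying smooth objects through semialgebraic approximations of controlled complexity is Yomdin's [11], who also studied maxima of smooth families [12]. An improvement of Hölder dependence along smooth families is known for roots of polynomials [13]. Here we have only a one-sided estimate at a single parameter, and solutions may be non-isolated.

Section 2 collects the tools. Section 3 treats the optimal value and its modulus first, then the feasible set mapping, including the case of an arbitrary index set. It also contains the examples showing sharpness. Section 4 discusses limitations.

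## 2. Terminology and Preliminaries

Norms are Euclidean, $B$ is the closed unit ball, $B(z,r):=z+rB$, and $h_+:=\max\{h,0\}$. We call a subset of $\mathbb R^k$ *negligible* if its Hausdorff dimension is at most $k-1$. Countable unions of negligible sets are negligible. A sequence $(\varepsilon_j)$ is *rapidly decreasing* if $2^{Nj}\varepsilon_j\to0$ for every $N$. The letter $C$ denotes varying constants that do not depend on $j$.

Let $\bar x\in M(\bar t)$. The mapping $M$ is *calm of order* $\theta$ at $(\bar t,\bar x)$ if, for some $r,\ell>0$,

$$M(t)\cap B(\bar x,r)\subset M(\bar t)+\ell\|t-\bar t\|^\theta B\quad\text{for all $t$ near }\bar t.$$

It is *calm* if this holds with $\theta=1$. An *error bound of order* $\alpha>0$ holds at $(\bar t,\bar x)$ if

$$\operatorname{dist}(x,M(\bar t))\le C\,h_+(x,\bar t)^\alpha\quad\text{for all $x$ near }\bar x.\tag{2.1}$$

The parameter is fixed in (2.1).

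The *complexity* of a semialgebraic set is the least sum of the degrees of the polynomials in a description of the set by sign conditions. A sequence $(A_j)_{j\ge1}$ of semialgebraic subsets of a fixed space has *growth* $c$ if the complexity of $A_j$ is $O(2^{cj})$. For mappings, these terms refer to the graphs.

**Lemma 2.1.** (Effective quantifier elimination, [14, Thm. 14.16]) *Fix a first-order formula over $\mathbb R$ containing finitely many symbols for sets and for real constants. There is a number $c$ such that, whenever semialgebraic sets of complexity at most $N$, $N\ge2$, and arbitrary real constants are substituted, the formula defines a semialgebraic set of complexity at most $N^c$.*

Thus minimal values, derivatives and sets of $C^2$ points formed from sequences of finite growth again have finite growth. The new growth does not depend on the real constants used, even if these vary with $j$.

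The same is true of a selection from a semialgebraic multifunction with bounded values. Indeed, the standard selection [15, Ch. 6, §1] is given by a fixed formula: coordinate by coordinate, take the least possible value if there is one, and otherwise the midpoint of the leftmost interval. All selections below are of this kind.

**Lemma 2.2.** ([16], [17, Thm. 1.1]) *Let $V\subset\mathbb R^k$ be the zero set of a nonzero polynomial of degree at most $D$, where $D\ge1$, and let $D\rho\le1$. Then $\{t\in B(0,R)\mid\operatorname{dist}(t,V)\le\rho\}$ has volume at most $C(k,R)D\rho$.*

The next lemma is our main tool. For $a\ge1$ and $\bar t\in\mathbb R^k$ we write

$$\rho_j:=2^{-aj},\qquad U_j:=B(\bar t,\rho_j).$$

**Lemma 2.3.** *Let $u_j:A_j\to[-1,1]^d$, $A_j\subset\mathbb R^k$, be semialgebraic maps of growth $c$. There is $c'\ge1$, depending only on $c,d,k$, such that for each $a>c'$ the following holds for all $\bar t$ outside a set of Hausdorff dimension at most $k-1+c'/a$.*

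*If $j$ is large enough (depending on $\bar t$) and $\bar t\in A_j$, then $u_j$ is defined and $C^2$ on a neighborhood of $U_j$. On $U_j$, the first and second partial derivatives of its components are bounded by $\rho_j^{-1}$ and $\rho_j^{-2}$, respectively.*

*Proof.* Let $A_j'$ be the set of points near which $u_j$ is defined and $C^2$. Since $u_j$ is semialgebraic, $A_j\setminus A_j'$ has empty interior. Consider $A_j$, $A_j'$ and, for all components $u$ of $u_j$ and all $l,r$, the sets

$$\{t\in A_j'\mid\pm\partial_lu(t)>\rho_j^{-1}\},\qquad\{t\in A_j'\mid\pm\partial_l\partial_ru(t)>\rho_j^{-2}\}.$$

By Lemma 2.1, they can be described by nonzero polynomials whose product has degree $O(2^{c'j})$, with $c'$ independent of $a$. Let $V_j$ be the zero set of this product. Let $Z$ consist of the points within distance $\rho_j$ of $V_j$ for infinitely many $j$.

Apply Lemma 2.2 with radius $2\rho_j$ and take a maximal $\rho_j$-separated subset of the $\rho_j$-neighborhood of $V_j$ in a fixed ball. This covers that part of the neighborhood by $C2^{c'j}\rho_j^{1-k}$ balls of radius $\rho_j$. The series $\sum_j2^{c'j}\rho_j^{1-k+s}$ converges for $s>k-1+c'/a$, which gives the dimension bound for $Z$.

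Let $\bar t\notin Z$ and let $j$ be large. The describing polynomials have constant signs on $U_j$, so each of the listed sets either contains $U_j$ or misses it. If $\bar t\in A_j$, then $U_j\subset A_j$, and hence $U_j\subset A_j'$.

If $\pm\partial_lu>\rho_j^{-1}$ at one point of $U_j$, this holds on all of $U_j$. Then $u$ changes by more than $2$ along a diameter, which is impossible. The same argument applied to $\rho_j\partial_ru$ bounds the second derivatives. □

With $u_j=0$, the lemma says that $\bar t\in A_j$ implies $U_j\subset A_j$ for large $j$.

We use Lemma 2.3 as follows. We fix a large $a$ and apply the lemma to finitely many sequences whose growth does not depend on $a$. We call $\bar t$ *admissible* if it avoids the resulting exceptional sets. If an assertion does not involve $a$ and holds at all admissible points for every large $a$, then it fails only on a set of dimension at most $\inf_a(k-1+c'/a)=k-1$.

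We also need two classical facts about sets.

**Lemma 2.4.** *Let $E\subset\mathbb R^k$.*

(i) (cf. [18, Ch. IX]) *For all $\bar t\in E$ outside a negligible set, every unit vector is a limit of $(t_\nu-\bar t)/\|t_\nu-\bar t\|$ with $t_\nu\in E\setminus\{\bar t\}$ and $t_\nu\to\bar t$.*

(ii) (Marcinkiewicz, [19, Ch. I, §2.3]) *If $E$ is closed, then for almost all $\bar t\in E$,*
$$\int_{B(\bar t,1)}\frac{\operatorname{dist}(t,E)}{\|t-\bar t\|^{k+1}}\,dt<\infty.$$

To see (i), note that at an exceptional point $E$ misses a truncated open circular cone with rational axis, aperture and height. For fixed cone data, the exceptional points in a small ball lie on a Lipschitz graph over the hyperplane orthogonal to the axis.

Finally, we fix the approximations used in the smooth setting. By countable exhaustion it suffices to consider $\bar t\in W:=(-R,R)^k$, where $R$ is an integer with $Q\times I\subset[-R,R]^{n+m}$. By Jackson's theorem for simultaneous approximation [20], there are polynomials $F_j,G_j$ of degree at most $2^j$ and a rapidly decreasing sequence $(\varepsilon_j)$ with

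$$\|F_j-f\|_{C^2([-R,R]^{n+k})}\le\varepsilon_j,\qquad\|G_j-g\|_{C^2([-R,R]^{n+m+k})}\le\varepsilon_j.\tag{2.2}$$

Enlarging $\varepsilon_j$ if necessary, we assume $\varepsilon_j\ge2^{-2^j}$. We put $H_j(x,t):=\max_{y\in I}G_j(x,y,t)$.

## 3. Calmness of the Optimal Value Function and of the Feasible Set Mapping

**Theorem 3.1.** *Consider the smooth setting (1.2). The following holds for all $\bar t$ outside a negligible set.*

(i) *If* (H$^-$) *holds at $\bar t$, there is a unique $p(\bar t)\in\mathbb R^k$ such that, for some $K$ and all $t$ near $\bar t$,*
$$\varphi_Q(t)\ge\varphi_Q(\bar t)+\langle p(\bar t),t-\bar t\rangle-K\|t-\bar t\|^2.\tag{3.1}$$
*The function $\varphi_Q$ is calm from below at $\bar t$, with modulus exactly $\|p(\bar t)\|$.*

(ii) *If* (H$^+$) *holds at $\bar t$, then $\varphi_Q$ is calm from above at $\bar t$. If both conditions hold, then $\varphi_Q$ is Fréchet differentiable at $\bar t$ with gradient $p(\bar t)$.*

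*Proof.* (i) For $t\in W$ put

$$\Phi_j(t):=\min\{F_j(x,t)-\varepsilon_j\mid x\in Q,\ H_j(x,t)\le\varepsilon_j\}.$$

This sequence has finite growth, and (2.2) gives

$$v(t,2\varepsilon_j)-2\varepsilon_j\le\Phi_j(t)\le\varphi_Q(t)\qquad\forall t\in W.\tag{3.2}$$

Hence (H$^-$) implies that $\gamma_j:=\varphi_Q(\bar t)-\Phi_j(\bar t)$ is rapidly decreasing.

Fix an integer $q\ge4$ and put $\eta_j:=\rho_j^q$. We apply Lemma 2.3 to two sequences:

- a fixed small multiple of $\Phi_j$, on the set where $\Phi_j$ is finite;
- $(\Phi_{j+1}-\Phi_j)/\eta_j$, on the set where this quotient is defined and lies in $[-1,1]$.

Both sets contain $\bar t$ for large $j$. If $\bar t$ is admissible, there is therefore $j_0$ such that, for $j\ge j_0$, the functions $\Phi_j$ and $\Phi_{j+1}$ are $C^2$ near $U_j$ and

$$\|\nabla(\Phi_{j+1}-\Phi_j)\|\le C\eta_j\rho_j^{-1},\qquad\|\nabla^2(\Phi_{j+1}-\Phi_j)\|\le C\eta_j\rho_j^{-2}\quad\text{on }U_j.$$

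The balls $U_j$ decrease and the bounds are summable. Thus $\|\nabla^2\Phi_j\|\le C$ on $U_j$, and $\nabla\Phi_j(\bar t)$ converges to a vector $p(\bar t)$ with

$$\|\nabla\Phi_j(\bar t)-p(\bar t)\|\le C\eta_j\rho_j^{-1}.\tag{3.3}$$

Given $t\ne\bar t$ near $\bar t$, choose $j$ with $\rho_{j+1}<\|t-\bar t\|\le\rho_j$. By (3.2), (3.3) and Taylor's formula,

$$\varphi_Q(t)\ge\Phi_j(t)\ge\varphi_Q(\bar t)-\gamma_j+\langle p(\bar t),t-\bar t\rangle-C\eta_j-C\|t-\bar t\|^2.$$

Since $\rho_j\le2^a\|t-\bar t\|$, this proves (3.1). In particular, $\varphi_Q$ is calm from below with modulus at most $\|p(\bar t)\|$.

For the reverse inequality, let $N\in\mathbb N$ and $z\in\mathbb Q^k$. Among the points $\bar t$ just treated, let $E_{N,z}$ consist of those for which $\|p(\bar t)-z\|\le1/N$ and (3.1) holds on $B(\bar t,1/N)$ with $K=N$. We discard the exceptional sets of Lemma 2.4(i) for all $E_{N,z}$.

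A remaining point $\bar t$ belongs to some $E_{N,z}$ for every large $N$. Given a unit vector $e$, take $t_\nu\in E_{N,z}$ tending to $\bar t$ from the direction $e$. Inequality (3.1) with base point $t_\nu$, evaluated at $\bar t$, gives

$$\limsup_{\nu\to\infty}\frac{\varphi_Q(t_\nu)-\varphi_Q(\bar t)}{\|t_\nu-\bar t\|}\le\langle p(\bar t),e\rangle+\frac2N.$$

As $N$ and $e$ are arbitrary, the modulus is at least $\|p(\bar t)\|$. Moreover, any $p'$ that satisfies (3.1) has $\langle p',e\rangle\le\langle p(\bar t),e\rangle$ for all $e$, so $p'=p(\bar t)$.

(ii) Put $\Phi_j^+(t):=\min\{F_j(x,t)+\varepsilon_j\mid x\in Q,\ H_j(x,t)\le-\varepsilon_j\}$. Then

$$\varphi_Q(t)\le\Phi_j^+(t)\le v(t,-2\varepsilon_j)+2\varepsilon_j\qquad\forall t\in W.$$

Under (H$^+$), the sequence $\Phi_j^+(\bar t)-\varphi_Q(\bar t)$ is rapidly decreasing. The argument for (3.1) now gives a vector $p^+$ with

$$\varphi_Q(t)\le\varphi_Q(\bar t)+\langle p^+,t-\bar t\rangle+K\|t-\bar t\|^2\quad\text{near }\bar t.$$

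If (3.1) also holds, then $p^+=p(\bar t)$, and differentiability follows. □

We next express $p(\bar t)$ through the data at $\bar t$. For finitely many $y_i\in I$ and $\lambda_i\ge0$, let

$$L(x,t):=f(x,t)+\sum_i\lambda_ig(x,y_i,t).$$

We call $(x,\lambda,y)$ a *$(\delta,N)$-KKT point* at $\bar t$ if $x\in Q$, each $y_i$ maximizes $g(x,\cdot,\bar t)$ on $I\cap B(y_i,1/N)$, and

$$\langle\nabla_xL(x,\bar t),z-x\rangle\ge0\qquad\forall z\in Q,\tag{3.4}$$

$$|f(x,\bar t)-\varphi_Q(\bar t)|+\sum_i\lambda_i|g(x,y_i,\bar t)|\le\delta,\qquad\sum_i\lambda_i\le\delta^{-N}.\tag{3.5}$$

The multipliers may thus diverge at any polynomial rate as $\delta\downarrow0$.

Penalization produces such points. Let $x_\sigma$ be a global minimizer of $f(\cdot,\bar t)+\sigma h_+(\cdot,\bar t)$ on $Q$. By the optimality condition for maximum functions [21, §2.8], there are finitely many pairs $(\lambda_i,y_i)$, possibly none, that satisfy (3.4) at $x_\sigma$ together with

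$$\sum_i\lambda_i\le\sigma,\qquad g(x_\sigma,y_i,\bar t)=h_+(x_\sigma,\bar t).$$

We write $L_\sigma$ for the Lagrangian belonging to any such choice.

**Theorem 3.2.** *Consider the smooth setting (1.2). For all $\bar t$ outside a negligible set at which* (H$^-$) *holds, with order $\alpha$ say, the following is true.*

(i) *For all $N\in\mathbb N$ and $\theta\in(0,1)$ there is $\delta_0>0$ such that every $(\delta,N)$-KKT point at $\bar t$ with $0<\delta\le\delta_0$ satisfies*
$$\|\nabla_tL(x,\bar t)-p(\bar t)\|\le\delta^\theta.$$

(ii) *For every $\beta<\alpha/(1-\alpha)$, one has $\|\nabla_tL_\sigma(x_\sigma,\bar t)-p(\bar t)\|=O(\sigma^{-\beta})$ as $\sigma\to\infty$, uniformly in the choices made. In particular, the modulus of calmness from below of $\varphi_Q$ at $\bar t$ equals*
$$\lim_{\sigma\to\infty}\|\nabla_tL_\sigma(x_\sigma,\bar t)\|.\tag{3.6}$$

*Proof.* (i) Apply Carathéodory's theorem for cones to the vectors $(\nabla_xg,\nabla_tg,|g|,1)$ at the points $(x,y_i,\bar t)$. This reduces the number of indices to at most $s:=n+k+2$. Adding global maximizers with zero multipliers, we may assume that there are exactly $s$.

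Keep the notation of the preceding proof, with $q\ge4$ fixed, and abbreviate $\rho=\rho_j$, $\eta=\eta_j$, $\varepsilon=\varepsilon_j$. Let $\Lambda_j$ be the Lagrangian formed with $F_j$ and $G_j$. For $t\in W$ near which $\Phi_j$ is finite and $C^2$, let $\Omega_j(t)$ be the set of $(x,\lambda,y)\in Q\times\mathbb R_+^s\times I^s$ such that, for all $i$,

$$\begin{gathered}|F_j(x,t)-\Phi_j(t)|\le\eta,\qquad\lambda_i|G_j(x,y_i,t)|\le\eta,\qquad\lambda_1+\dots+\lambda_s\le\varepsilon^{-1/4},\\ \langle\nabla_x\Lambda_j(x,t),z-x\rangle\ge-\varepsilon^{1/2}\quad\forall z\in Q,\\ G_j(x,y',t)\le G_j(x,y_i,t)+2\varepsilon\quad\forall y'\in I\cap B(y_i,\rho),\end{gathered}\tag{3.7}$$

and

$$\|\nabla_t\Lambda_j(x,t)-\nabla\Phi_j(t)\|\ge\eta\rho^{-3}.\tag{3.8}$$

We claim that $\Omega_j(\bar t)=\emptyset$ for admissible $\bar t$ and large $j$.

Take a selection $(x(t),\lambda(t),y(t))$ of $\Omega_j$ on the set where $\Omega_j(t)\ne\emptyset$. Apply Lemma 2.3 to the map with components

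$$\frac{x(t)}R,\quad\frac{y_i(t)}R,\quad\frac{F_j(x(t),t)-\Phi_j(t)}\eta,\quad\frac{\lambda_i(t)G_j(x(t),y_i(t),t)}\eta,\quad\frac12(\lambda_i(t)+\eta)^{2^{-j}}.$$

Its growth is finite and independent of $a$, because the graph of the $2^j$-th root has complexity $O(2^j)$. The last components are at most $1$, since $\varepsilon\ge2^{-2^j}$, and they are at least $1/4$ for large $j$.

Suppose that $\Omega_j(\bar t)\ne\emptyset$ for a large $j$. Then the selection is $C^2$ near $U_j$. On $U_j$, the derivatives of $x(\cdot)$ and $y_i(\cdot)$ of orders one and two are $O(\rho^{-1})$ and $O(\rho^{-2})$. The last components give

$$\|\nabla\lambda_i\|\le C2^j\rho^{-1}(\lambda_i+\eta)\le C\rho^{-2}(\lambda_i+\eta).\tag{3.9}$$

Furthermore, the function

$$D(t):=F_j(x(t),t)-\Phi_j(t)+\sum_i\lambda_i(t)G_j(x(t),y_i(t),t)$$

satisfies $\|\nabla D(\bar t)\|\le C\eta\rho^{-1}$.

Write $(\bar x,\bar\lambda,\bar y)$ for the value of the selection at $\bar t$, and form $\Lambda_j$ with $\bar\lambda,\bar y$. By the chain rule,

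$$\nabla D(\bar t)=\nabla_t\Lambda_j(\bar x,\bar t)-\nabla\Phi_j(\bar t)+\sum_{i=1}^sG_j(\bar x,\bar y_i,\bar t)\nabla\lambda_i(\bar t)+\nabla\psi_0(\bar t)-\sum_{i=1}^s\nabla\psi_i(\bar t),\tag{3.10}$$

where

$$\psi_0(t):=\langle\nabla_x\Lambda_j(\bar x,\bar t),x(t)-\bar x\rangle,\qquad\psi_i(t):=\bar\lambda_i\big[G_j(\bar x,\bar y_i,\bar t)-G_j(\bar x,y_i(t),\bar t)\big].$$

By (3.7) and (3.9), the first sum in (3.10) is $O(\eta\rho^{-2})$.

Let $\psi$ be one of $\psi_0,\dots,\psi_s$. Then $\psi(\bar t)=0$ and $\|\nabla^2\psi\|\le C\varepsilon^{-1/4}\rho^{-2}$ on $U_j$. Since $(\varepsilon_j)$ is rapidly decreasing, the ball $B(\bar t,\varepsilon^{3/8})$ lies in $U_j$, and on it $\|y_i(t)-\bar y_i\|\le\rho$. So (3.7) at $\bar t$ gives $\psi\ge-\varepsilon^{1/2}$ on this ball. Taylor's formula in the direction $-\nabla\psi(\bar t)$ yields

$$\varepsilon^{3/8}\|\nabla\psi(\bar t)\|\le\varepsilon^{1/2}+C\varepsilon^{-1/4}\rho^{-2}\varepsilon^{3/4}.$$

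Hence $\|\nabla\psi(\bar t)\|\le C\varepsilon^{1/8}\rho^{-2}$, which is rapidly decreasing. Now (3.10) gives $\|\nabla_t\Lambda_j(\bar x,\bar t)-\nabla\Phi_j(\bar t)\|\le C\eta\rho^{-2}$. For large $j$ this contradicts (3.8), and the claim is proved.

Let $(x,\lambda,y)$ be a $(\delta,N)$-KKT point, and choose $j$ with $\eta_{j+1}<2\delta\le\eta_j$. If $\delta$ is small, then $j$ is large, $\rho_j\le1/N$, and

$$\sum_i\lambda_i\le(2/\eta_{j+1})^N\le\varepsilon_j^{-1/4}.$$

Replacing $f,g,\varphi_Q(\bar t)$ by $F_j,G_j,\Phi_j(\bar t)$ changes the left-hand sides in (3.4) and (3.5) by $O(\varepsilon_j^{3/4})$ and $O(\varepsilon_j^{3/4}+\gamma_j)$, respectively. Together with the maximality of the $y_i$, this shows that (3.7) holds at $\bar t$. By the claim, (3.8) fails. Using (3.3), we obtain

$$\|\nabla_tL(x,\bar t)-p(\bar t)\|\le C\eta_j\rho_j^{-3}\le C\delta^{1-3/q}.$$

Discard the negligible sets belonging to all $q\ge4$, and choose $q$ with $1-3/q>\theta$. This proves (i).

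(ii) Since $f(\cdot,\bar t)$ is bounded on $Q$, (H$^-$) holds for all $b\ge0$ after enlarging $C$. With $b:=h_+(x_\sigma,\bar t)$ we have

$$\varphi_Q(\bar t)-Cb^\alpha+\sigma b\le f(x_\sigma,\bar t)+\sigma b\le\varphi_Q(\bar t).$$

Thus $b\le(C/\sigma)^{1/(1-\alpha)}$, and both $\sigma b$ and $|f(x_\sigma,\bar t)-\varphi_Q(\bar t)|$ are at most $Cb^\alpha$. For large $\sigma$ we therefore have a $(\delta,N)$-KKT point with $\delta=C\sigma^{-\alpha/(1-\alpha)}$ and any fixed $N>(1-\alpha)/\alpha$. Now apply (i) and Theorem 3.1(i). □

For constraints that are analytic in $(x,y)$, no stability assumption remains. The dependence on $t$ is still only $C^\infty$.

**Corollary 3.1.** *In the smooth setting (1.2), let $g(\cdot,\cdot,t)$ be real analytic for every $t$. The following holds for all $\bar t$ outside a negligible set.*

(i) *If $M(\bar t)\cap Q\ne\emptyset$, then $\varphi_Q$ is calm from below at $\bar t$ with modulus (3.6).*

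(ii) *Let all $f(\cdot,t)$ and $g(\cdot,y,t)$ be quasiconvex. If $\Psi(\bar t)$ is nonempty and bounded, then $\varphi$ is calm from below at $\bar t$. Its modulus is (3.6), computed with any ball $Q=B(0,r)$, $r\in\mathbb N$, whose interior contains $\Psi(\bar t)$.*

*Proof.* (i) The functions $h_+(\cdot,\bar t)$ and $\operatorname{dist}(\cdot,M(\bar t)\cap Q)$ are continuous and subanalytic on $Q$, with the same zero set. The Łojasiewicz inequality [22, Thm. 6.4] gives $\operatorname{dist}(x,M(\bar t)\cap Q)\le Ch_+(x,\bar t)^\alpha$ on $Q$ for some $\alpha\in(0,1)$. Since $f(\cdot,\bar t)$ is Lipschitz on $Q$, (H$^-$) follows.

(ii) We use the localization idea of [1, Thm. 3.2]. The function $\mu(x,t):=\max\{f(x,t)-\varphi(\bar t),h(x,t)\}$ is continuous, and quasiconvex in $x$. At $t=\bar t$ it vanishes on $\Psi(\bar t)$ and is at least $2\gamma$ on the boundary of $Q$, for some $\gamma>0$.

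For $t$ near $\bar t$, the convex set $\{\mu(\cdot,t)\le\gamma\}$ thus meets $Q$ but not its boundary, and so lies in $Q$. Therefore

$$\min\{\varphi(t),\varphi(\bar t)+\gamma\}=\min\{\varphi_Q(t),\varphi(\bar t)+\gamma\}\quad\text{near }\bar t.$$

Apply (i) to the countably many balls $Q$. □

**Remark 3.1.** Let $I=Q$ and $g(x,y,t)=f_0(x,t)-f_0(y,t)$ with $f_0\in C^\infty$. Then $\varphi_Q$ is the optimistic value function of a bilevel program with lower-level objective $f_0$. Condition (H$^-$) holds if $f_0(\cdot,\bar t)$ grows on $Q$ at least like some power of the distance to its minimizers. For such $\bar t$ outside a negligible set, and any lower-level minimizer $y$, Theorem 3.2 gives

$$\nabla_tf(x_\sigma,\bar t)+\sigma\big(\nabla_tf_0(x_\sigma,\bar t)-\nabla_tf_0(y,\bar t)\big)\to p(\bar t).$$

This is the penalty gradient studied in [10], here with an arbitrary growth exponent. □

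The following examples show what cannot be improved in Theorems 3.1 and 3.2.

**Example 3.1.** (the dimension and the rate are sharp) Let $Q=[-2,2]$. For the program $\min x$ s.t. $t_1-x^3\le0$, both Hölder conditions hold at $t_1=0$, and $\varphi_Q(t)=t_1^{1/3}$ nearby. Calmness from either side fails on the whole hyperplane $t_1=0$.

Next consider $\min tx$ s.t. $(x-t)^d\le0$, with $d$ even and $0<t<1$. Here $\varphi_Q(t)=t^2$ and $\alpha=1/d$. No parameter admits a Lagrange multiplier, yet

$$\nabla_tL_\sigma(x_\sigma,t)=2t-\Big(\frac t{d\sigma}\Big)^{1/(d-1)}.$$

The error has exact order $\sigma^{-\alpha/(1-\alpha)}$. □

**Example 3.2.** (the conclusion is one-sided) Let $\chi\ge0$ be a $C^\infty$ function whose zero set $E\subset\mathbb R$ is nowhere dense and has positive measure. Consider $\min(-x)$ s.t. $\chi(t)x\le0$, with $Q=[0,1]$. Condition (H$^-$) holds at every $t$, but $\varphi_Q=-1$ on $E$ and $\varphi_Q=0$ elsewhere. So $\varphi_Q$ is not upper semicontinuous at any point of $E$. □

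**Example 3.3.** (a Hölder modulus is needed, even for one convex constraint) Put

$$w_j(t):=\sum_{l=0}^j2^{-l}\cos(2^lt),\qquad w:=\lim_jw_j.$$

Then $|w-w_j|\le2^{-j}$ and $|w_j''|\le2^{j+1}$, so

$$\big|2^j\big(w(t\pm2^{-j})-w(t)\big)\mp w_j'(t)\big|\le3.$$

By the law of the iterated logarithm for lacunary series [23], the sequence $w_j'(t)$ is unbounded for almost all $t$. Thus $w$ is almost nowhere calm from below.

Let $\omega$ be continuous and increasing, with $\omega(0)=0$ and $\omega(b)/b^\alpha\to\infty$ as $b\downarrow0$ for every $\alpha>0$. For $j\ge j_0$, with $j_0$ large, define $c_j$ by $\omega(c_j)=2^{3-j}$. This sequence is rapidly decreasing. Choose a convex $C^\infty$ function $\chi$ that vanishes on $(-\infty,0]$, is affine on $[1,\infty)$, and has $\chi(1)=1$. Then

$$g(x,t):=\sum_{j\ge j_0}c_j\,\chi\big(2^j(w_j(t)-x)-1\big)$$

is $C^\infty$, convex and nonincreasing in $x$, and zero for $x\ge w(t)$.

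If $d:=w(t)-x$ lies in $[2^{2-j},2^{3-j})$ with $j\ge j_0$, then $g(x,t)\ge c_j$, and hence $d\le\omega(g(x,t))$. For $f(x,t)=x$ and $Q=[-3,3]$ we obtain $\varphi_Q=w$, although $v(t,b)\ge\varphi_Q(t)-\omega(b)$ for all $t$ and all $0\le b<c_{j_0}$. □

We now turn to the feasible set mapping. Its calmness is the hypothesis of [1, Thms. 3.1(ii), 3.2], where the objective only has to be locally Lipschitz.

**Theorem 3.3.** *Consider the smooth setting (1.2). For all $\bar t$ outside a negligible set, and every $\bar x\in M(\bar t)$ at which an error bound (2.1) of some order holds, the following is true.*

(i) *$M$ is calm of every order $\theta\in(0,1)$ at $(\bar t,\bar x)$.*

(ii) *If $M(\bar t)$ is convex, in particular if the functions $g(\cdot,y,\bar t)$ are quasiconvex, then $M$ is calm at $(\bar t,\bar x)$.*

*Proof.* Choose a ball $Q$ with rational center and radius such that $\bar x\in\operatorname{int}Q$ and (2.1) holds on $Q$. There are only countably many such balls, so we may fix $Q$. Put

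$$\Gamma_j(t):=\{x\in Q\mid H_j(x,t)\le\varepsilon_j\}.$$

Then

$$M(t)\cap Q\subset\Gamma_j(t)\quad\forall t\in W,\qquad\Gamma_j(\bar t)\subset M(\bar t)+C\varepsilon_j^\alpha B.\tag{3.11}$$

Let $K:=Rnk$. Call an $n\times k$ matrix $V$ a *velocity* of $\Gamma_j$ at $(t,x)$ if $\|V\|\le K\rho_j^{-1}$ and

$$\operatorname{dist}\big(x+V(t'-t),\Gamma_j(t')\big)\le K\rho_j^{-2}\|t'-t\|^2\qquad\forall t'\in B(t,\rho_j).\tag{3.12}$$

Let $A_j$ be the set of $t$ for which some point of $\Gamma_j(t)$ has no velocity, and let $x_j(t)$ be a selection of such points. Apply Lemma 2.3 to $x_j/R$ and to the zero function on the complement of $A_j$.

Let $\bar t$ be admissible and $j$ large. If $\bar t\in A_j$, then $x_j$ is a $C^2$ selection of $\Gamma_j$ on $U_j$. By Taylor's formula its derivative at $\bar t$ is a velocity at $(\bar t,x_j(\bar t))$, a contradiction. Hence $\bar t\notin A_j$, and so $U_j\cap A_j=\emptyset$. Thus every $x\in\Gamma_j(t)$ with $t\in U_j$ has a velocity.

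(i) Let $q\in\mathbb N$. For $t\ne\bar t$ near $\bar t$, choose $j$ with $\rho_{j+1}^q<\|t-\bar t\|\le\rho_j^q$. For $x\in M(t)\cap Q$, use (3.12) with $t'=\bar t$ and then (3.11). This gives

$$\operatorname{dist}(x,M(\bar t))\le2K\rho_j^{-1}\|t-\bar t\|+C\varepsilon_j^\alpha\le C\|t-\bar t\|^{1-1/q}.$$

(ii) Put $S:=M(\bar t)\cap Q$ and take $r>0$ with $B(\bar x,r)\subset Q$. If $x\in Q$, $z\in M(\bar t)$ and $d:=\|x-z\|$, then by convexity $(rz+d\bar x)/(r+d)$ lies in $S$, within distance $Cd$ of $x$. So (3.11) shows that the Hausdorff distance $\gamma_j$ between $\Gamma_j(\bar t)$ and $S$ is rapidly decreasing.

Apply Lemma 2.3 to the set of $t$ for which $\Gamma_j(t)$ and $\Gamma_{j+1}(t)$ are nonempty and have Hausdorff distance at most $\rho_j^4$. For large $j$ this set contains $\bar t$, and hence $U_j$. The support functions $s_j(t,u):=\max_{x\in\Gamma_j(t)}\langle u,x\rangle$, $\|u\|=1$, therefore satisfy

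$$|s_{j+1}(t,u)-s_j(t,u)|\le\rho_j^4\qquad\forall t\in U_j.\tag{3.13}$$

Let $t\in B(\bar t,\rho_j/2)$, let $x$ attain $s_j(t,u)$, and let $V$ be a velocity at $(t,x)$. By (3.12),

$$s_j(t',u)\ge s_j(t,u)+\langle V^{\top}u,t'-t\rangle-K\rho_j^{-2}\|t'-t\|^2\qquad\forall t'\in B(t,\rho_j).\tag{3.14}$$

Let $\ell_j<\infty$ be the supremum of $\|V^\top u\|$ over all such $t,u,x,V$. Using (3.14) in both directions along finely subdivided segments, we see that each $s_j(\cdot,u)$ is Lipschitz on $B(\bar t,\rho_j/2)$ with constant $\ell_j$.

Now take $t,u,x,V$ as in the definition of $\ell_{j+1}$, with $V^\top u\ne0$, and put $t':=t+\rho_j^3V^\top u/\|V^\top u\|$. Both $t$ and $t'$ lie in $B(\bar t,\rho_j/2)$. Inequality (3.14) for $j+1$ and (3.13) give

$$\rho_j^3\|V^\top u\|\le s_{j+1}(t',u)-s_{j+1}(t,u)+K\rho_{j+1}^{-2}\rho_j^6\le\ell_j\rho_j^3+(2+4^aK)\rho_j^4.$$

Hence $\ell_{j+1}\le\ell_j+C\rho_j$, and the $\ell_j$ are bounded by some $\ell$.

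Finally, let $\rho_{j+1}/2<\|t-\bar t\|\le\rho_j/2$ with $j$ large, and let $x\in M(t)\cap Q$. For every unit vector $u$,

$$\langle u,x\rangle\le s_j(t,u)\le\max_{z\in S}\langle u,z\rangle+\gamma_j+\ell\|t-\bar t\|.$$

Since $S$ is convex and $\gamma_j\le\|t-\bar t\|$, we get $\operatorname{dist}(x,S)\le(\ell+1)\|t-\bar t\|$. □

**Remark 3.2.** The same proof applies to the set $\Psi_Q(t)$ of minimizers over $M(t)\cap Q$. Suppose that (H$^+$) holds at $\bar t$, that $S:=\Psi_Q(\bar t)$ is convex, and that for some $\alpha>0$,

$$\operatorname{dist}(x,S)\le C\max\{h_+(x,\bar t),\,f(x,\bar t)-\varphi_Q(\bar t)\}^\alpha\qquad\forall x\in Q.$$

Add the inequality $F_j(x,t)\le\Phi_j^+(t)+\varepsilon_j$ to the definition of $\Gamma_j(t)$. Then $\Psi_Q(t)\subset\Gamma_j(t)$ on $W$, and the Hausdorff distance between $\Gamma_j(\bar t)$ and $S$ is rapidly decreasing. For such $\bar t$ outside a negligible set, we obtain $\Psi_Q(t)\subset S+C\|t-\bar t\|B$ near $\bar t$. □

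**Example 3.4.** (convexity is needed in Theorem 3.3(ii)) Let $n=2$, $k=1$, $r_j:=2^{-j^2}$ and $z_j(t):=2^{-j}(\cos4^jt,\sin4^jt)$. Take a $C^\infty$ function $\chi\ge0$ with support in $B$ and $\chi=1$ on $\frac12B$, and put

$$g(x,t):=\sum_{j\ge3}r_j\,\chi\big(2^{j+2}(x-z_j(t))\big)\big(r_j^2-\|x-z_j(t)\|^2\big).$$

The terms have disjoint supports, and $g\in C^\infty$. The set $M(t)$ is the plane without the open discs of radius $r_j$ about $z_j(t)$, and $\operatorname{dist}(x,M(t))^3\le g_+(x,t)$ everywhere.

Given any $\bar t$, put $t_j:=\bar t+2^{1-j}r_j$. For large $j$ we have $z_j(\bar t)\in M(t_j)$, while

$$\operatorname{dist}(z_j(\bar t),M(\bar t))=r_j=2^{j-1}|t_j-\bar t|.$$

So $M$ is not calm at $(\bar t,0)$ for any $\bar t$. □

In [1] the index set is arbitrary. Semialgebraic approximation is then unavailable, and the order of the error bound begins to matter.

**Theorem 3.4.** *Let $I$ be an arbitrary nonempty set. Suppose that $h$ is finite and that the functions $g(\cdot,y,\cdot)$ are $C^2$, with Hessians that are locally bounded uniformly in $y\in I$. Then, for almost all $\bar t$, the mapping $M$ is calm at $(\bar t,\bar x)$ for every $\bar x\in M(\bar t)$ at which an error bound (2.1) of some order $\alpha>1/2$ holds.*

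*Proof.* On each ball, $h+K\|\cdot\|^2$ is convex for some $K$. In particular, $h$ is locally Lipschitz. Fix a rational $\alpha\in(\frac12,1)$, a ball $Q$ with rational center and radius, and $N\in\mathbb N$. The set

$$E:=\{t\mid\operatorname{dist}(x,M(t))\le Nh_+(x,t)^\alpha\ \ \forall x\in Q\}$$

is closed. By countability, it suffices to prove calmness at $(\bar t,\bar x)$ when $\bar x\in M(\bar t)\cap\operatorname{int}Q$ and $\bar t\in E$ satisfies the conclusion of Lemma 2.4(ii).

We first choose suitable scales. Put $\beta(r):=r^{-1}\max_{t\in B(\bar t,r)}\operatorname{dist}(t,E)\le1$. Since the distance function is 1-Lipschitz,

$$\beta(r)^{k+1}\le Cr^{-k-1}\int_{B(\bar t,2r)}\operatorname{dist}(t,E)\,dt.$$

Summation and Lemma 2.4(ii) give $\sum_{\nu\ge1}\beta(2^{-\nu})^{k+1}<\infty$. Choose $\kappa>1$ with

$$\gamma:=\alpha(2\alpha-1)-(\kappa^6-1)(1-\alpha)>0.$$

For large $l$, let $\nu_l$ minimize $\beta(2^{-\nu})$ over the integers in $[\kappa^{2l},\kappa^{2l+1}]$. Put $R_l:=2^{-\nu_l}$ and $\beta_l:=\beta(R_l)$. Then $\beta_l^{k+1}\le C\kappa^{-2l}$, and therefore

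$$\sum_l\beta_l<\infty,\qquad R_l^{\kappa^3}\le R_{l+1}\le R_l^\kappa.\tag{3.15}$$

Let $E_l:=E\cap B(\bar t,R_l)$. For every unit vector $u$, there is a point of $E_l$ within $\beta_lR_l$ of $\bar t+(1-\beta_l)R_lu$. Comparing support functions, we get

$$B(\bar t,(1-2\beta_l)R_l)\subset\operatorname{conv}E_l.$$

Put $R_l':=(1-2\beta_l)R_l-R_{l+1}$, and fix a large $l_0$.

Let $x'\in M(t')$, where $(t',x')$ is near $(\bar t,\bar x)$ and $t'\ne\bar t$. Choose $l^*\ge l_0$ with $R_{l^*+2}<\|t'-\bar t\|\le R_{l^*+1}$. For $l_0\le l\le l^*$ define

$$d(t):=\operatorname{dist}(x',M(t))+\|t-t'\|,\qquad D_l:=\sup_{t\in E_l}d(t).$$

Since $h(x',t)\le C\|t-t'\|$, the definition of $E$ gives $D_l\le CR_l^\alpha$. Here and below, the constants do not depend on $l$ or on $(t',x')$.

Suppose that $t\in E$ and $\|t-t'\|\le\theta R_l'$, where $R_l^{\kappa^6-1}\le\theta\le1$. As $B(t',R_l')\subset\operatorname{conv}E_l$, we can write

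$$t=(1-\theta)t'+\theta\sum_i\mu_it_i$$

with $t_i\in E_l$ and convex weights $\mu_i$. Let $x_i\in M(t_i)$ be nearest to $x'$, and put $x:=(1-\theta)x'+\theta\sum_i\mu_ix_i$. These points lie in $Q$, because $l_0$ is large and $x'$ is near $\bar x$. Convexity of $h+K\|\cdot-(x',t')\|^2$ gives $h(x,t)\le K\theta D_l^2$. Using the error bound at $t\in E$, we obtain

$$d(t)\le\theta D_l+N(K\theta D_l^2)^\alpha\le\theta D_l\,(1+CR_l^\gamma).\tag{3.16}$$

For $l<l^*$, apply (3.16) to all $t\in E_{l+1}$ with $\theta=(R_{l+1}+R_{l+2})/R_l'$. This gives

$$\frac{D_{l+1}}{R_{l+1}}\le\frac{D_l}{R_l}\cdot\frac{R_l}{R_l'}\Big(1+\frac{R_{l+2}}{R_{l+1}}\Big)(1+CR_l^\gamma).$$

By (3.15), the factors multiplying $D_l/R_l$ have a convergent infinite product. Hence $D_{l^*}/R_{l^*}\le C$. Now apply (3.16) with $l=l^*$, $t=\bar t$ and $\theta=\|t'-\bar t\|/R'_{l^*}$. It yields $\operatorname{dist}(x',M(\bar t))\le C\|t'-\bar t\|$. □

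**Example 3.5.** (order $1/2$ is not enough, even for linear constraints) With $w_j$ and $w$ from Example 3.3, let $I:=\{0,1,2,\dots\}\times\mathbb R$ and

$$g(x,(j,s),t):=2^{-j}\big(w_j(s)+w_j'(s)(t-s)-2^{-j}-x\big)-(t-s)^2.$$

These functions are affine in $x$ and all have the same constant Hessian. Since $|w_j''|\le2^{j+1}$, the supremum over $s$ is attained at $s=t$. Thus

$$h(x,t)=\sup_j2^{-j}\big(w_j(t)-2^{-j}-x\big),\qquad M(t)=[w(t),\infty).$$

If $d:=w(t)-x\in[2^{2-j},2^{3-j})$, then $h(x,t)\ge2^{-j}(d-2^{1-j})\ge d^2/16$. So an error bound of order $1/2$ holds, even uniformly in $t$. Nevertheless, for almost all $t$, the mapping $M$ is not calm at $(t,w(t))$, and the optimal value of $\min x$ is not calm from below. □

## 4. Concluding Remarks

In the smooth setting, a Hölder estimate for a single program yields calmness of the restricted optimal value outside a set of parameters of dimension at most $k-1$. The modulus from below is then obtained from penalty minimizers. For quasiconvex constraints, an error bound of any positive order gives calmness of the feasible set mapping outside a set of the same size. For arbitrary index sets with locally uniformly bounded Hessians, the critical order for calmness almost everywhere is $1/2$.

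The results do not decide whether a prescribed parameter is exceptional, and their constants need not be locally uniform. We have also not determined how many derivatives are needed. For $C^r$ data, Jackson's theorem gives uniform errors $O(2^{-rj})$. For a fixed order $\alpha$, the proof of Theorem 3.1 with $q=4$ and $a=r\alpha/5$ then bounds the dimension of the exceptional set by $k-1+c/(r\alpha)$, where $c$ depends only on $n,m,k$. This constant comes from quantifier elimination, and finding its best value remains open.
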